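\documentclass[a4paper,10pt,aps,pre,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Exact Criterion for Replica Symmetry in Non-Degenerate Random Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal revenue of auctions with monotone valuations on sparse random graphs. Connectivities and marginal values have exponential tails, and some items have three or more bidders. We prove that the replica symmetric cavity formula is an asymptotic upper bound. Suppose in addition that the ensemble is non-degenerate: its cavity fields fill an interval and ties can be broken freely. Then the formula is exact if and only if its stability parameter satisfies $\lambda\le1$. This is also equivalent to the convergence of zero-temperature Belief Propagation, on all but a vanishing fraction of the variables, from some iid initial condition, and every convergent run is asymptotically optimal. The criterion holds at all connectivities for the budget-constrained (AdWords) ensemble of Altarelli, Braunstein, Realpe-Gomez and Zecchina with pinning fields of any positive strength. In that ensemble replica symmetry can be lost only at $\lambda=1$. Without pinning fields, stability is still necessary, and it is sufficient up to an error bounded by the density of unfrozen variables. For set packing with exponential weights we obtain the threshold explicitly.
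\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem definition}

A seller has to distribute \emph{keywords} among $N$ \emph{advertisers}. Advertiser $a$ has $D_a$ \emph{slots}, one for each keyword it bids on, and pays $v_a(S)$ for the keywords of a set $S$ of slots. The valuation $v_a$ is non-decreasing, with $v_a(\emptyset)=0$. An \emph{assignment} $x$ gives each keyword to at most one of its slots. We write $x_j=1$ if slot $j$ gets its keyword and $x_j=0$ otherwise. The revenue is
\begin{equation}
R(x)=\sum_a v_a\big(\{\text{slots $j$ of $a$}: x_j=1\}\big).
\end{equation}

In a random instance the pairs $(D_a,v_a)$ are independent copies of a pair $(D,v)$, with $c=\E D>0$. There are $M=\lfloor\alpha N\rfloor$ keywords. Their numbers of \emph{sockets} are independent copies of a variable $d$, where $\kappa=\E d$ and $\alpha=c/\kappa$. Slots and sockets are paired by a uniformly random matching of maximum size, and unmatched slots get nothing. Let $W=\max_{S,j}[v(S\cup j)-v(S)]$ be the largest marginal value. We assume throughout that
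\begin{equation}\label{standing}
D,\ W\text{ and }d\text{ have a finite exponential moment},\qquad \PP[d\ge3]>0 .
\end{equation}
We want to determine $R_N=N^{-1}\E\max_xR(x)$ for large $N$, and to find assignments that attain it.

The main example is the budget-constrained ensemble of \cite{ABRZ}, where $c$ and $\kappa$ are called $c_{\rm a}$ and $c_{\rm k}$. Both connectivities are Poisson, and
\begin{equation}\label{adwords}
v(S)=\min\Big[B,\sum_{j\in S}w_j\Big]+\sum_{j\in S}\delta_j,\qquad
B=(1-b)\min_jw_j+b\sum_jw_j .
\end{equation}
The bids $w_j$ are uniform in $[0,1]$. The reduced budget $b$ has a truncated exponential law on $[0,1]$ with mean $\bar b$ (a point mass if $\bar b$ is $0$ or $1$). The \emph{pinning fields} $\delta_j$ are uniform in $[0,\delta]$. All these variables are independent. The pinning fields are the tie-breaking device of \cite{ABRZ}, and they change the optimum by at most $\delta$ per keyword.

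Attaching, detaching or moving one slot changes the optimum by at most $W_{\max}=\max_aW_a$, which is of order at most $\log N$. The graph of \cite{ABRZ} has a prescribed number of edges. It can be coupled with ours so that $O(\sqrt N)$ nodes differ on average, and the distinction does not affect our results.

\subsection{Summary of known results}

Altarelli, Braunstein, Realpe-Gomez and Zecchina \cite{ABRZ} derived the replica symmetric (RS) cavity equations for (\ref{adwords}) and turned them into a zero-temperature Belief Propagation (BP) algorithm. They measured a stability parameter $\lambda$, and found that BP loses convergence roughly in the window of budgets where $\lambda>1$. They identified this window with a phase of replica symmetry breaking (RSB), and argued from numerical evidence that the cavity method is exact outside it. Similar non-rigorous analyses exist for single-minded bidders \cite{Galla} and set packing \cite{LR}.

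This picture relies on two implications: a stable solution should be the correct one, and a convergent BP should be optimal. Neither is a general principle. In random XORSAT, for example, a locally stable RS solution gives the wrong ground state energy \cite{MRZ}. Proofs that BP is optimal typically use a tight linear relaxation, as for $b$-matchings \cite{BBCZ}. Cavity formulas have been proved for matchings \cite{Aldous,ELMP}, and under sufficient conditions for the decay of correlations \cite{GNS,GGW,BCS}. The valuation (\ref{adwords}) lacks the monotonicity used for matchings and independent sets: raising one price can either raise or lower the demand for another keyword.

Replica bounds come from the interpolation method of Guerra \cite{Guerra}, which was extended to diluted systems in \cite{FL,PT,BGT} and to prescribed degrees in \cite{FLT,Salez,LO}. A matching hierarchical formula has recently been obtained for the even-arity Ising models of \cite{PT} in \cite{OAI}. These results require a convexity property of the interaction. We know of no such bound for general auctions with three or more bidders per item.

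For the Sherrington--Kirkpatrick model, Toninelli \cite{Toninelli} showed that the de Almeida--Thouless stability condition is necessary for replica symmetry, and Lopatto \cite{Lopatto} recently showed that it is sufficient. We prove both directions for non-degenerate auctions at zero temperature and finite connectivity (Theorem \ref{main}).

The proof has three steps. First, only one bidder can use a keyword, so adding a keyword to any instance raises the optimum by exactly the largest individual gain. This gives the convexity needed for interpolation, whatever the valuations. Second, the stability operator controls the distance between two runs of BP globally, and not only to first order. Third, the same operator determines whether a one-step RSB perturbation improves the RS bound.

\section{Statistical mechanics analysis}

\subsection{Cavity fields and the replica symmetric revenue}

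Suppose that an advertiser can buy the keyword of slot $j$ at a \emph{price} $p_j\ge0$. Define its surplus and its \emph{fields} by
\begin{equation}
U(p)=\max_S\Big[v(S)-\sum_{j\in S}p_j\Big],\qquad h_j=U|_{p_j=0}-U|_{p_j=\infty}\in[0,W].
\end{equation}
These are the hard fields of \cite{ABRZ}, whose messages $u$ are minus our prices. The field $h_j$ does not depend on $p_j$, and
\begin{equation}\label{split}
U(p)=U|_{p_j=\infty}+(h_j-p_j)_+ .
\end{equation}
A maximizing set $S$ will be called a \emph{best bundle}. It contains $j$ if $h_j>p_j$, and omits $j$ if $h_j<p_j$.

Let $w_*\le\infty$ be the essential supremum of $W$, and let $I=(0,w_*)$. We identify laws with their distribution functions. Let $f(z)=\E z^d$, and let $d^*$ have generating function $f'/\kappa$; it counts the competitors of a typical slot. Given a law $H$ for the fields, a price is the maximum of $d^*$ independent fields, an empty maximum being $0$. Its law is
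\begin{equation}
F=f'(H)/\kappa .
\end{equation}
With independent prices of law $F$, the field of a typical slot has law
\begin{equation}
(TH)(s)=\frac1c\,\E\sum_{j\le D}\one[h_j\le s].
\end{equation}
A \emph{solution} is a law with $TH=H$. Let $\cH$ be the compact set of laws on the closure of $I$ with $1-H(s)\le C_0e^{-s/C_0}$. We take $C_0$ so large that $T$ maps every law into $\cH$, which is possible since $h_j\le W$. If $I$ is bounded, we take it so large that the tail condition is void.

The RS revenue is
\begin{equation}\label{bethe}
\cB(H)=\E U(p)+\alpha\,\E h^{(2)}
=\E U(p)+\alpha\int_0^\infty\big[1-f(H)-(1-H)f'(H)\big]ds ,
\end{equation}
where $h^{(2)}$ is the second largest of $d$ independent fields ($0$ if $d\le1$). It is the surplus of the advertisers plus the proceeds of second-price auctions.

\begin{lemma}\label{minimizer}
The functional $\cB$ attains its minimum $\cB_*$ on $\cH$, and every minimizer is a solution.
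\end{lemma}

\begin{proof}
The minimum is attained because $\cB$ is continuous on $\cH$. Given $H$, put $\tilde F=f'(TH)/\kappa$, and move the price law along $(1-\tau)F+\tau\tilde F$. Since $f'$ is strictly increasing, the corresponding field law lies between $H$ and $TH$, hence in $\cH$. By (\ref{split}) and (\ref{bethe}), the derivative of $\cB$ at $\tau=0$ is
\[
c\int(1-TH)(\tilde F-F)\,ds-c\int(1-H)(\tilde F-F)\,ds=-c\int(TH-H)(\tilde F-F)\,ds .
\]
This is negative unless $TH=H$.
\end{proof}

\subsection{The cavity formulas as upper bounds}\label{interp}

A \emph{virtual bidder} carries a random probability law $Q$ on $[0,\infty)$, its \emph{survey}, and bids a field drawn from $Q$. Different virtual bidders have iid surveys. We only need surveys that are each supported on an interval of length at most one, and whose mean $H=\E Q$ belongs to $\cH$. Let $\E_Q$ average over the fields with everything else fixed, and put
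\[
\langle Z\rangle_y=y^{-1}\log\E_Q\,e^{yZ}\qquad(y>0).
\]

Let $Z_n$ be the largest field of $n$ virtual bidders. Give each slot $j$ of an advertiser an independent number $d_j^*$ of virtual competitors, let $p_j$ be their largest field, and put $A=U(p)+\sum_jp_j$. The one-step RSB revenue is
\begin{equation}
\cB_y=\E\langle A\rangle_y-\alpha\,\E\big[(d-1)_+\langle Z_d\rangle_y\big].
\end{equation}
Since $\sum_{l\le n}\max_{l'\ne l}h_{l'}=(n-1)_+Z_n+h^{(2)}$, we have
\begin{equation}\label{yzero}
\E A-\alpha\,\E[(d-1)_+Z_d]=\cB(H).
\end{equation}
In particular $\cB_y=\cB(H)$ when the surveys are point masses.

\begin{theorem}\label{upper}
For all such surveys and all $y>0$, $\limsup R_N\le\cB_y$. In particular $\limsup R_N\le\cB_*$.
\end{theorem}

We use a reservoir in the manner of \cite{ASS}, and keep a pool of unmatched slots as in \cite{FLT,Salez,LO}. The new step is (\ref{maxgain}).

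\begin{proof}
Let $(e_\gamma)_{\gamma\ge1}$ be a Poisson process on $\mathbb R$ with intensity $ye^{-ys}ds$. If the $Z_\gamma$ are iid, bounded and independent of it, then
\begin{equation}\label{gumbel}
\E\max_\gamma(e_\gamma+Z_\gamma)=\E\max_\gamma e_\gamma+y^{-1}\log\E e^{yZ_1}.
\end{equation}
Indeed the maximum is at most $s$ with probability $\exp(-e^{-ys}\E e^{yZ_1})$. Each virtual bidder draws from its survey an independent field for every \emph{state} $\gamma$.

Put $M'=M-N^{2/3}$. For $\tau\in[0,1]$, take the $N$ advertisers and independent Poisson numbers of keywords of the following kinds:
\begin{itemize}
\item \emph{real} keywords, $\tau M'$ on average, each with $d$ sockets;
\item \emph{mixed} keywords, $(1-\tau)\kappa M'$ on average, each with one socket and $d^*$ virtual bidders;
\item for every $n\ge2$, \emph{virtual} keywords, $\tau M'(n-1)\PP[d=n]$ on average, each with $n$ virtual bidders.
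\end{itemize}
Match sockets and slots uniformly. Choose a state $\gamma$, and give each keyword to at most one of its slots or virtual bidders. The value of this choice is $e_\gamma+R(x)$ plus the fields, in state $\gamma$, of the virtual winners. Let $V(\tau)$ be the expected maximum value.

At $\tau=0$, all but $O(N^{2/3})$ slots on average have a mixed keyword. At $\tau=1$, the real keywords form the original instance with $O(N^{2/3})$ keywords deleted on average. Hence (\ref{gumbel}), applied given the graph, the valuations and the surveys, yields
\begin{equation}\label{ends}
V(1)-V(0)=N(R_N-\cB_y)+o(N).
\end{equation}

The derivative $V'(\tau)$ is the sum, over the kinds of keywords, of the derivative of the Poisson mean times the expected effect of one more keyword. With probability $1-e^{-\Omega(N^{1/3})}$, at least $\kappa N^{2/3}/2$ slots are unmatched. The complementary event contributes $o(1)$ to $V'$. The sockets of a new keyword are matched to a uniform sample of the unmatched slots.

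Fix the current system. Define the \emph{gain} of an unmatched slot, or of a new virtual bidder, as the increase of the maximum value when a new keyword is offered to it alone. Gains are non-negative, and those of slots are at most $W_{\max}$. A keyword with several bidders goes to at most one of them. Therefore
\begin{equation}\label{maxgain}
\text{increase due to a new keyword}=\text{largest gain among its bidders}.
\end{equation}
This identity is exact, however strongly the bidders are correlated through the rest of the system.

Let $X(s)$ be the fraction of unmatched slots with gain at most $s$. Let $Y(s)$ be the conditional probability that a new virtual bidder has gain at most $s$. Sampling the slots with replacement changes the expectation of (\ref{maxgain}) by $O(N^{-2/3}\log N)$. Thus, uniformly in $\tau$,
\begin{align}
V'(\tau)&=M'\,\E\int_0^\infty\Big\{[1-f(X)]-[\kappa-Xf'(Y)]+[\kappa-1-Yf'(Y)+f(Y)]\Big\}ds+o(N)\nonumber\\
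&=-M'\,\E\int_0^\infty\big[f(X)-f(Y)-f'(Y)(X-Y)\big]ds+o(N).\label{derivative}
\end{align}
The three brackets of the first line come from the real, mixed and virtual keywords. Since $f$ is convex, $V'\le o(N)$, and (\ref{ends}) concludes the proof.
\end{proof}

\section{Belief Propagation on random instances}

\subsection{Non-degenerate ensembles}\label{nondeg}

We call an ensemble \emph{non-degenerate} if the following two conditions hold for every $H\in\cH$.
\begin{itemize}
\item[(G)] \emph{No gaps.} The law $TH$ dominates a measure with a positive continuous density on $I$.
\item[(T)] \emph{Harmless ties.} With independent prices of law $F$, almost surely every set $S$ with $\{j:h_j>p_j\}\subseteq S\subseteq\{j:h_j\ge p_j\}$ is a best bundle.
\end{itemize}

The ensemble (\ref{adwords}) satisfies (G) for every $\delta\ge0$. Indeed, a typical slot is the only slot of its advertiser with probability $e^{-c}$. Its field is then $w_1+\delta_1$, whose density $q$ is positive and continuous on $I=(0,1+\delta)$.

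If $\delta>0$, then $h_j$ is $\delta_j$ plus a quantity independent of $\delta_j$. So $TH$ has density at most $1/\delta$, ties have probability zero, and (T) holds too.

\subsection{Definition of the algorithm and a bound on its error}

Start from iid fields $h^0_j$ of law $H_0\in\cH$; the choice made in \cite{ABRZ} is $h_j^0=0$. At step $t$, let $p_j^t$ be the largest field $h^t$ among the other slots of the keyword of $j$, with $p_j^t=\infty$ if $j$ is unmatched. Each advertiser computes its fields $h^{t+1}$ from the prices $p^t$. The assignment $x^t$ gives each keyword to a slot with the largest $h^t$, provided that this field is positive. Ties are broken at random. This is zero-temperature BP without reinforcement.

We let $N\to\infty$ at fixed $t$. The neighbourhood of a typical slot then converges to a Galton--Watson tree. On this tree the fields entering a keyword are iid with law $H_t=T^tH_0$. The prices entering an advertiser are iid and independent of that advertiser. Define $\rho_t=\lim_N\E R(x^t)/N$ and, for a typical slot,
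\begin{equation}
\zeta_t=\PP\big[\sgn(h^{t+1}-p^t)\ne\sgn(h^t-p^t)\big],\qquad \nu_t=\PP[h^t=p^t],
\end{equation}
with $\sgn0=0$. Thus $\zeta_t$ is the fraction of decisions changed by an update, and $\nu_t$ is the fraction of unfrozen variables. We say that \emph{BP converges} if $\zeta_t\to0$.

\begin{theorem}\label{certificate}
There is a constant $C$, depending only on the ensemble, such that for all $H_0\in\cH$ and all $t$,
\begin{equation}\label{chain}
\rho_t\le\liminf R_N\le\limsup R_N\le\cB_*\le\cB(H_t)\le\rho_t+C\sqrt{\zeta_t+\nu_t}.
\end{equation}
If $w_*<\infty$, the last term can be replaced by $cw_*(\zeta_t+\nu_t)$. Under {\rm(T)}, $\nu_t$ can be omitted from both bounds, so that BP is asymptotically optimal whenever it converges.
\end{theorem}

\begin{proof}
By Theorem \ref{upper}, only the last inequality needs proof. Let $S$ be the bundle that a typical advertiser receives in $x^t$. The price of the winner of a keyword is the second largest field, and this field is $0$ when there is no winner. Counting payments by keywords gives $\E\sum_{j\in S}p^t_j=\alpha\E h^{(2)}$. Hence
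\begin{equation}\label{regret}
\cB(H_t)-\rho_t=\E\Big[U(p^t)-v(S)+\sum_{j\in S}p_j^t\Big].
\end{equation}

The set $S$ follows the non-zero signs of $h^t-p^t$. A best bundle $\tilde S$ at prices $p^t$ follows those of $h^{t+1}-p^t$. The two sets can therefore differ only on slots counted by $\zeta_t$ or $\nu_t$. Under (T), we can choose $\tilde S$ to agree with $S$ wherever both signs vanish, and only the slots counted by $\zeta_t$ remain.

Each slot where the sets differ contributes at most $\max(W,p_j^t)\le w_*$ to (\ref{regret}). This proves the bound for finite $w_*$. In general we apply the Cauchy--Schwarz inequality, since $\E\sum_j\max(W,p_j^t)^2$ is bounded uniformly on $\cH$.
\end{proof}

\section{Stability and exactness of the replica symmetric solution}

\subsection{The stability parameter}

Fix $H\in\cH$ and two slots $i\ne j$ of an advertiser. Draw the other prices from $F$, and write $h_j(s)$ for the field $h_j$ at $p_i=s$. As a function of $(p_i,p_j)$, the surplus has the form
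\begin{equation}\label{four}
U=\max(a_{00},\,a_{10}-p_i,\,a_{01}-p_j,\,a_{11}-p_i-p_j).
\end{equation}
Thus $h_j(s)=\max(a_{01},a_{11}-s)-\max(a_{00},a_{10}-s)$. Its slope is $+1$ or $-1$ on a single interval, possibly empty, and is zero elsewhere. Define
\begin{equation}
\cK(\phi,\psi)=\frac1c\,\E\sum_{i\ne j}\int_I\phi(s)\,\psi(h_j(s))\,|h_j'(s)|\,ds ,
\end{equation}
where the sum runs over ordered pairs.

By (\ref{split}), $\partial_i\partial_jU$ is the measure $-h'_j(s)\,ds$ carried by the graph of $h_j$. Each term of $\cK$ is therefore the integral of $\phi(p_i)\psi(p_j)$ against $|\partial_i\partial_jU|$, and $\cK$ is symmetric. Each term is at most $\|\phi\|_{L^2}\|\psi\|_{L^2}$, so $\cK$ is bounded on $L^2(I)$. Put
\begin{equation}\label{lambda}
\omega=\frac{f''(H)}\kappa,\qquad \|\phi\|^2=\int_I\omega\phi^2\,ds,\qquad
\lambda(H)=\sup_{\|\phi\|\le1}\cK(\omega\phi,\omega\phi).
\end{equation}
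Since $\cK$ is symmetric and given by a positive measure, $|\cK(\omega\phi,\omega\psi)|\le\lambda\|\phi\|\|\psi\|$. Integral operators of this kind are used to locate the de Almeida--Thouless line of diluted spin glasses; see \cite{PRR} and the references there.

For a solution in the ensemble (\ref{adwords}) with $\delta>0$, $\lambda$ is the growth rate of the variance recursion of \cite{ABRZ}. To see this, note that squared derivatives equal $0$ or $1$. The recursion therefore acts on the variance-weighted density of the fields as the operator $L$ defined by $\int\psi L\phi\,ds=\cK(\omega\phi,\psi)$. For the norm in (\ref{lambda}), $L$ is self-adjoint, preserves positivity and has norm $\lambda$. Unit variances correspond to the density $H'>0$. The functions bounded by multiples of $H'$ are dense, so $\|L^nH'\|^{1/n}\to\lambda$.

\begin{theorem}\label{main}
Assume {\rm(G)}, and let $H$ be a solution.
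\begin{itemize}
\item[(i)] If $\lambda(H)\le1$, BP converges from $H_0=H$. If also {\rm(T)} holds, then $\lim R_N=\lim\rho_t=\cB(H)=\cB_*$.
\item[(ii)] If $\lambda(H)>1$, some one-step RSB bound satisfies $\cB_y<\cB(H)$. Hence $\limsup R_N<\cB(H)$.
\end{itemize}
Consequently, in a non-degenerate ensemble the following statements are equivalent:
\begin{itemize}
\item[(a)] the RS formula is exact, that is, $R_N\to\cB_*$;
\item[(b)] every minimizer of $\cB$ has $\lambda\le1$;
\item[(c)] some solution has $\lambda\le1$;
\item[(d)] BP converges for some $H_0\in\cH$.
\end{itemize}
If they fail, then $\limsup R_N<\cB_*$, and $\zeta_t$ is bounded away from zero uniformly in $t$ and $H_0$.
\end{theorem}

Parts (i) and (ii) are proved in the next two paragraphs, and the rest follows from them. Lemma \ref{minimizer} and (ii) give (a)$\Rightarrow$(b)$\Rightarrow$(c). Part (i) gives (c)$\Rightarrow$(d), and Theorem \ref{certificate} gives (d)$\Rightarrow$(a). If (b) fails, then $\cB_*-\limsup R_N>0$ by (ii), and this number is at most $C\sqrt{\zeta_t}$ by Theorem \ref{certificate}.

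\subsection{Stable solutions}

Take any coupling $(h,h')$ of the solution $H$ with itself. Place independent copies of it on the leaves of the tree, and run the recursion on both components with the same valuations. This is the bivariate recursion of Aldous and Bandyopadhyay \cite{AB}. After $n$ steps, let
\[
g_n(s)=\PP[h\le s<h']=\PP[h'\le s<h].
\]
The two probabilities agree because both marginals are $H$. Note that $g_n\le\min(H,1-H)$ and $\E|h-h'|=2\int g_n\,ds$.

\begin{lemma}\label{contraction}
Assume {\rm(G)}. Choose $m\ge3$ with $a=m\PP[d=m]/\kappa>0$. Then
\begin{equation}\label{contract}
\|g_{n+1}\|^2\le\lambda^2\Big(\|g_n\|^2-a\int g_n^m\,ds\Big).
\end{equation}
If $\lambda\le1$, then $\int g_n\,ds\to0$, uniformly in the initial coupling.
\end{lemma}

\begin{proof}
By (G), $H$ and $\omega$ are positive on $I$. The two prices of a slot satisfy
\begin{equation}\label{ghat}
\hat g(s):=\PP[p\le s<p']=\frac{f'(H)-f'(H-g_n)}\kappa\le\omega g_n-ag_n^{m-1}.
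\end{equation}
Here we used the convexity of each monomial of $f'$, and for $k=m-1$ the bound
\[
(H-g)^k-H^k+kH^{k-1}g\ge g^k\qquad(0\le g\le H).
\]
This bound holds because the left side increases with $H$ and equals $(k-1)g^k$ at $H=g$.

Now change the prices of an advertiser from $p$ to $p'$ one slot at a time. When slot $i$ is changed, the other prices are iid with law $F$, whether or not they have been changed already. They are also independent of $(p_i,p_i')$. Let $\psi\ge0$ have primitive $\Psi$. This step changes $\Psi(h_j)$ by at most the integral of $\psi(h_j(s))|h_j'(s)|$ between $p_i$ and $p_i'$. A point $s$ lies between these prices with probability $2\hat g(s)$. Summing over $i$ and $j$ gives
\[
2\int\psi\,g_{n+1}\,ds=\E|\Psi(h)-\Psi(h')|\le2\,\cK(\hat g,\psi).
\]
The choice $\psi=\omega g_{n+1}$ yields $\|g_{n+1}\|\le\lambda\|\hat g/\omega\|$. By (\ref{ghat}),
\[
\|\hat g/\omega\|^2\le\int\hat g\,g_n\,ds\le\|g_n\|^2-a\int g_n^m\,ds,
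\]
which proves (\ref{contract}).

H\"older's inequality gives $\int g_n^2\le(\int g_n)^{(m-2)/(m-1)}(\int g_n^m)^{1/(m-1)}$. Since $\omega$ is bounded and $g_n\le1-H$, the numbers $u_n=\|g_n\|^2$ are bounded and satisfy
\begin{equation}\label{urec}
u_{n+1}\le\lambda^2\big(u_n-a'u_n^{m-1}\big),
\end{equation}
where $a'>0$ does not depend on the coupling. For $\lambda\le1$ they tend to zero uniformly. So does $\int g_n$, because $\omega$ is positive and non-decreasing on $I$ and $g_n\le1-H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Start BP from $H$. The pair $(h^t,h^{t+1})$ results from $t$ steps of the bivariate recursion, started from $(h^0,h^1)$. Hence $\E|h^{t+1}-h^t|\to0$. For two random variables $\Delta,\Delta'$ with the same law, and any $\eta>0$,
\begin{equation}\label{signs}
\PP[\sgn\Delta\ne\sgn\Delta']\le2\,\PP[0<|\Delta|\le\eta]+\eta^{-1}\E|\Delta-\Delta'| .
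\end{equation}
Apply this to $h^t-p^t$ and $h^{t+1}-p^t$, whose common law does not depend on $t$. Letting $t\to\infty$ and then $\eta\to0$ gives $\zeta_t\to0$. The remaining assertion follows from Theorem \ref{certificate}.
\end{proof}

\subsection{Unstable solutions}

As in Toninelli's argument \cite{Toninelli}, we perturb the RS solution within the one-step bounds. Here the perturbation makes a small fraction of the fields fluctuate between two nearby values.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Since $\lambda>1$, there is a continuous $\phi\ge0$ with compact support in $I$ such that
\begin{equation}\label{test}
\cK(\omega\phi,\omega\phi)>\|\phi\|^2 .
\end{equation}
Choose a survey as follows. With probability $u\phi(s)\,ds$ it is uniform on $\{s,s+\epsilon\}$. Otherwise it is a point mass, whose position is distributed according to the measure
\[
dH(s)-\tfrac u2\,[\phi(s)+\phi(s-\epsilon)]\,ds .
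\]
By (G), this measure is non-negative for all small $u$ and $\epsilon$. The mean survey is exactly $H$.

Given the surveys, $A$ varies by at most $D\epsilon$ and $Z_d$ by at most $\epsilon$. Expanding in $y$ and using (\ref{yzero}), we get
\begin{equation}
\cB_y=\cB(H)+\tfrac y2J+O(y^2),\qquad J=\E\Var_QA-\alpha\,\E\big[(d-1)_+\Var_QZ_d\big].
\end{equation}
It is enough to make $J$ negative.

\emph{Expansion in $u$.} Let $\mathsf d_s$ denote the point mass at $s$. Two fields drawn independently from the same random survey have joint law
\[
\pi_0-\frac u4\int\phi(s)\,(\mathsf d_{s+\epsilon}-\mathsf d_s)^{\otimes2}\,ds ,
\]
where $\pi_0$ is the law of $(h,h)$ with $h\sim H$. Let $Z$ be a function of the fields of $n$ virtual bidders. Expanding the product of these joint laws gives
\begin{equation}\label{expand}
\E\Var_QZ=-\sum_{\Gamma\ne\emptyset}\Big(-\frac u4\Big)^{|\Gamma|}\chi_\Gamma(Z),\qquad
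\chi_\Gamma(Z)=\int\E(\nabla_\Gamma Z)^2\prod_{l\in\Gamma}\phi(s_l)\,ds_l .
\end{equation}
Here $\Gamma$ is a set of virtual bidders, and $\nabla_\Gamma$ is the mixed difference of step $\epsilon$ in their fields, taken at $(s_l)$. The other fields are iid with law $H$, so $\chi_\Gamma$ does not depend on $u$.

Both $A$ and $Z_d$ are $1$-Lipschitz in each field, so $|\nabla_\Gamma Z|\le2^{|\Gamma|}\epsilon$. The terms with $|\Gamma|\ge3$ therefore sum to at most $(Cun)^3e^{Cun}$ in absolute value. The number $n$ has an exponential moment, so these terms contribute $O(u^3)$ to $J$.

\emph{Sets within one keyword.} Suppose that all the bidders of $\Gamma$ compete with the same slot $j$. By (\ref{split}), $A$ is $\max(h_j,p_j)$ plus a term that does not involve the competitors of $j$. The field $h_j$ of a typical slot is independent of its competitors and has law $TH=H$. If there are $n-1$ competitors, the average of $\chi_\Gamma(A)$ is thus $\chi_\Gamma(Z_n)$.

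An advertiser has on average $\alpha n\PP[d=n]$ such slots. Combining the two parts of $J$, the sets of size $k$ within a keyword of connectivity $n$ have total weight
\[
\alpha\PP[d=n]\Big[n\binom{n-1}k-(n-1)\binom nk\Big]=\alpha\PP[d=n]\,(1-k)\binom nk .
\]
The term of order $u$ vanishes, and
\begin{equation}\label{J}
J=-\frac{u^2}{16}\,(\Sigma_{\rm a}-\Sigma_{\rm k})+O(u^3),\qquad
\Sigma_{\rm k}=\alpha\,\E\Big[\binom d2\chi_{\{1,2\}}(Z_d)\Big].
\end{equation}
Here $\Sigma_{\rm a}$ is the expected sum of $\chi_\Gamma(A)$ over the pairs $\Gamma$ whose members compete with different slots.

\emph{Expansion in $\epsilon$.} We shall see that both kinds of second differences have the form
\begin{equation}\label{segment}
\nabla_{\{1,2\}}Z=\pm\int_\Lambda\one[s_1<s<s_1+\epsilon]\;\one[s_2<\ell(s)<s_2+\epsilon]\,ds ,
\end{equation}
where $\Lambda$ is an interval and $\ell$ is affine with slope $\pm1$. Write the square of (\ref{segment}) as an integral over $s,s'\in\Lambda$. For fixed $s,s'$, each of $s_1,s_2$ ranges over an interval of length $(\epsilon-|s-s'|)_+$. Since $\int(\epsilon-|z|)_+^2dz=2\epsilon^3/3$, as $\epsilon\to0$ we have
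\begin{equation}\label{limit}
\epsilon^{-3}\iint(\nabla_{\{1,2\}}Z)^2\phi(s_1)\phi(s_2)\,ds_1ds_2\longrightarrow\frac23\int_\Lambda\phi(s)\phi(\ell(s))\,ds .
\end{equation}
The left side is bounded by a constant depending only on $\phi$, so we may take expectations.

For $Z_n$, (\ref{segment}) holds with $\ell(s)=s$ and $\Lambda=(r,\infty)$, where $r$ is the largest of the other $n-2$ fields. Since $\alpha\E[\binom d2H^{d-2}]=c\,\omega/2$, we obtain
\[
\epsilon^{-3}\Sigma_{\rm k}\to\frac c3\|\phi\|^2 .
\]

For $A$, let the two bidders compete with slots $i$ and $j$. Let $r_i$ and $r_j$ be the largest fields of the remaining competitors of these slots. The second difference is the mass that $\partial_i\partial_jU$ gives to the part of $[s_1,s_1+\epsilon]\times[s_2,s_2+\epsilon]$ where $p_i>r_i$ and $p_j>r_j$. So (\ref{segment}) holds with
\[
\ell=h_j,\qquad \Lambda=\{s>r_i:\ h_j(s)>r_j,\ h_j'(s)\ne0\}.
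\]
Sum $\one[r_i<s]$ over the choice of the competitor of $i$ and average. For almost every $s$ this gives $\E[d^*H(s)^{d^*-1}]=\omega(s)$. Independently, the competitors of $j$ give $\omega(h_j(s))$. Summing over unordered pairs of slots,
\[
\epsilon^{-3}\Sigma_{\rm a}\to\frac c3\,\cK(\omega\phi,\omega\phi).
\]

By (\ref{test}), $\Sigma_{\rm a}>\Sigma_{\rm k}$ for some small $\epsilon$. By (\ref{J}), $J<0$ for small $u$. Finally $\cB_y<\cB(H)$ for small $y$.
\end{proof}

\subsection{Frozen variables}

In the RS phase BP also identifies the ground state. The next result is a form of Aldous's asymptotic essential uniqueness \cite{Aldous}. Say that $x$ \emph{contradicts} BP at slot $j$ and time $t$ if $x_j=0$ and $h_j^t>p_j^t$, or if $x_j=1$ and $h_j^t<p_j^t$.

\begin{theorem}\label{frozen}
In a non-degenerate ensemble, start BP from a solution $H$ with $\lambda(H)\le1$. Let $x_N$ be any assignments, depending on the instance, with $\E R(x_N)=NR_N-o(N)$. The expected fraction of slots at which $x_N$ contradicts BP tends to zero as $N\to\infty$ and then $t\to\infty$.
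\end{theorem}

\begin{proof}
Use the interpolation of paragraph \ref{interp}, with point-mass surveys of mean $H$. Choose $\sigma\in(0,1)$ with $\sigma f''(1)\E[D(D-1)]<c\kappa$, and \emph{mark} the real keywords present at $\tau=\sigma$. They form a subcritical graph.

Fix $t$ and an integer $n_0$. Consider the neighbourhood used to compute $(h_j^t,p_j^t)$. Call $j$ \emph{exposed} if this neighbourhood is a tree with no unmatched slot, consisting of $n_j\le n_0$ keywords, all of them marked. Put
\[
\Phi(x)=\sum_{j\text{ exposed}}\sigma^{-n_j}\,\one[x\text{ contradicts BP at }j].
\]
This function is determined by the advertisers, the initial fields and the marked keywords. For $\tau\ge\sigma$, let $V_\theta(\tau)$ be the expected maximum value when $R$ is replaced by $R+\theta\Phi$.

The proof of (\ref{derivative}) did not use the additivity of $R$ over advertisers. It applies on $[\sigma,1]$ with the marked keywords held fixed, so $V_\theta(1)\le V_\theta(\sigma)+o(N)$. By Theorem \ref{main} and (\ref{ends}), we also have $V_0(\sigma)\le V_0(0)+o(N)=V_0(1)+o(N)$. Using $x_N$ at $\tau=1$, restricted to the keywords present, gives
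\begin{equation}\label{bonus}
\theta\,\E\Phi(x_N)\le V_\theta(1)-V_0(1)+o(N)\le V_\theta(\sigma)-V_0(\sigma)+o(N).
\end{equation}
Given the instance, the marked keywords are a uniformly random subset of asymptotic density $\sigma$. Up to $o(N)$, $\E\Phi(x_N)$ is therefore the expected number of contradictions at slots with $n_j\le n_0$.

At $\tau=\sigma$, a mixed keyword simply offers its slot a price of law $F$, up to an additive constant. In the local limit the system splits into finite trees. On each tree, the increase of the optimum divided by $\theta$ is at most $\sigma^{-n_0}$ per slot. As $\theta\downarrow0$, it tends to the largest value of $\Phi$ on an optimal assignment of that tree.

Let $(h'_j,p'_j)$ be the exact cavity messages on the finite tree. Every optimal assignment follows the non-zero signs of $h'_j-p'_j$. The exact fields entering the neighbourhood of an exposed slot are independent and have law $H$. Indeed, if the tree is cut at any depth and prices of law $F$ are placed on the cut, this follows from $TH=H$; and the tree is almost surely finite. The weight $\sigma^{-n_j}$ cancels the probability that the neighbourhood is marked.

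Divide (\ref{bonus}) by $\theta N$, and let $N\to\infty$, $\theta\downarrow0$ and $n_0\to\infty$, in this order. By dominated convergence, the upper limit of the fraction of contradictions is at most
\[
\PP\big[\sgn(h^t-p^t)\ne\sgn(h'-p')\big],
\]
where the two pairs come from $t$ steps of the bivariate recursion. This tends to zero by Lemma \ref{contraction} and (\ref{signs}).
\end{proof}

\section{Phase diagrams}

\subsection{Budget-constrained auctions}

For the ensemble (\ref{adwords}) with pinning fields, the population dynamics test of \cite{ABRZ} predicts exactly when BP converges. We can also describe the boundary of the RS phase.

\begin{theorem}\label{phase}
Fix $c,\kappa,\delta>0$ in (\ref{adwords}). Let $\mathcal R$ be the set of $\bar b\in[0,1]$ for which the RS formula is exact.
\begin{itemize}
\item[(i)] There is exactly one solution with $\lambda\le1$ if $\bar b\in\mathcal R$, and there is none otherwise.
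\item[(ii)] For any $H_0$, including $h^0=0$, BP converges if and only if $T^tH_0$ tends to a solution with $\lambda\le1$.
\item[(iii)] The set $\mathcal R$ is closed and contains neighbourhoods of $0$ and $1$. At each boundary point of $\mathcal R$ in $[0,1]$, the solution in {\rm(i)} has $\lambda=1$. As $\bar b$ approaches such a point, the minimizers of $\cB$ tend to this solution, and their stability parameters tend to $1$.
\item[(iv)] If $H$ is a solution with $\lambda(H)>1$, then BP started from $H$ satisfies
\[
\cB(H)-\liminf_t\rho_t\le C(c,\kappa,\delta)\,\big(\lambda(H)-1\big).
\]
\end{itemize}
\end{theorem}

By (iii), no discontinuous transition can precede the instability. By (iv) and (\ref{chain}), the errors of BP and of the RS formula grow at most linearly in $\lambda-1$ beyond it.

\begin{proof}
The ensemble is non-degenerate, by paragraph \ref{nondeg}. We have $\omega=\kappa F\in[\kappa e^{-\kappa},\kappa]$. For $t\ge1$ the fields are positive. The price $p^t$ is independent of $(h^t,h^{t+1})$ and has density at most $\kappa/\delta$ away from $0$. Thus
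\begin{equation}\label{linear}
\zeta_t\le(\kappa/\delta)\,\E|h^{t+1}-h^t| .
\end{equation}

(i) By Theorem \ref{main}, only uniqueness remains. Consider the advertisers with one slot. By Theorem \ref{frozen}, the expected fraction of them that have value at most $s$ and get their keyword in an optimal assignment tends to $\int_0^sqF$. This holds for every solution with $\lambda\le1$. Since $q>0$ on $I$, it determines $F$, and hence $H$. By Theorem \ref{main}(b), the minimizer of $\cB$ is also unique when $\bar b\in\mathcal R$.

(ii) If BP converges, Theorem \ref{certificate} gives $\bar b\in\mathcal R$ and $\cB(H_t)\to\cB_*$. Hence $H_t$ tends to the unique minimizer.

Conversely, let $H_t$ tend to a solution $H$ with $\lambda\le1$. The bivariate recursion is weakly continuous. For every $n$, each limit point of the laws of $(h^t,h^{t+1})$ is therefore the $n$-th iterate of a coupling of $H$ with itself. By the uniformity in Lemma \ref{contraction}, it is supported on the diagonal. Now (\ref{linear}) gives $\zeta_t\to0$.

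(iii) Both $T$ and $\cB$ are continuous in $(\bar b,H)$, and we claim that $\lambda$ is too. Let $\mathfrak m$ be the measure $c^{-1}\E\sum_{i\ne j}|\partial_i\partial_jU|$ on $\mathbb R^2$, each term being computed with $\delta_i=\delta_j=0$. By (\ref{four}), each term has mass at most one and is uniform on a segment. Its mass and endpoints depend continuously on the valuation and the other prices. So $\mathfrak m$ is weakly continuous in $(\bar b,H)$.

The surplus depends on $p_i$ and $\delta_i$ only through $p_i-\delta_i$. Hence $\cK$ has the bounded kernel
\[
K(s,s')=\delta^{-2}\,\mathfrak m\big([s-\delta,s]\times[s'-\delta,s']\big).
\]
Along a convergent sequence of pairs $(\bar b,H)$, the kernel $\sqrt{\omega(s)}K(s,s')\sqrt{\omega(s')}$ converges boundedly and almost everywhere, hence in $L^2(I^2)$. It defines a compact operator of norm $\lambda$, and the claim follows.

At $\bar b=1$ the valuations are additive, so $\lambda=0$. At $\bar b=0$ we have $v(S)=B\one[S\ne\emptyset]+\sum_{j\in S}\delta_j$, and
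\[
h_j=\delta_j+\min\Big[B,\ \min_{i\ne j}(p_i-\delta_i)_+\Big].
\]
Almost surely $\sum_i|\partial h_j/\partial p_i|\le1$, and the sum is empty if $D=1$. For a solution $H$, positive prices have density $\omega H'$. Therefore, almost everywhere,
\[
\int K(s,s')\,\omega(s)H'(s)\,ds\le H'(s')-e^{-c}q(s').
\]
Combine this with $2\phi(s)\phi(s')\le\phi(s)^2H'(s')/H'(s)+\phi(s')^2H'(s)/H'(s')$. For $\phi\ne0$ we get
\[
\cK(\omega\phi,\omega\phi)\le\int\omega\phi^2\,(1-e^{-c}q/H')\,ds<\|\phi\|^2 .
\]
A compact operator attains its norm, so $\lambda<1$ at $\bar b=0$.

A limit of solutions with $\lambda\le1$ is again such a solution, so $\mathcal R$ is closed. Let $\bar b_n\to\bar b\in\mathcal R$. Any minimizers at $\bar b_n$ tend to the unique minimizer $H$ at $\bar b$, and their stability parameters tend to $\lambda(H)$. If $\lambda(H)<1$, it follows that $\bar b$ is interior to $\mathcal R$. This proves (iii).

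(iv) Take $m=3$ in (\ref{urec}); the constant $a'$ depends only on $\kappa$ and $\delta$. Put $\sqrt{u_*}=(1-\lambda^{-2})/a'$. The sequence $u_n$ decreases while it exceeds $u_*$, and cannot converge to a larger limit. From below $u_*$ it moves to at most $\lambda^2u_*$. Hence
\[
\limsup_n\|g_n\|\le\lambda\sqrt{u_*}\le2(\lambda-1)/a' .
\]
Since $I$ is bounded and $\omega\ge\kappa e^{-\kappa}$, (\ref{linear}) gives $\limsup\zeta_t\le C(\lambda-1)$. The bound $cw_*\zeta_t$ of Theorem \ref{certificate} concludes the proof.
\end{proof}

For $\delta=0$, condition (G) holds but (T) can fail. Theorem \ref{main}(ii) still shows that a solution with $\lambda>1$ overestimates the revenue. For a solution with $\lambda\le1$, Theorems \ref{certificate} and \ref{main}(i) give
\begin{equation}\label{unpinned}
\cB(H)-c\,\PP[h=p]\le\liminf R_N\le\limsup R_N\le\cB(H),
\end{equation}
where $h\sim H$ and $p\sim F$ are independent. The error is at most the number of unfrozen variables per advertiser. At $\delta=0$ the recursion of \cite{ABRZ} also propagates variances through ties, using soft fields, and we do not claim that its growth rate equals (\ref{lambda}).

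\subsection{Single-minded bidders}

The criterion can be solved in closed form for weighted set packing, a relative of the models of \cite{Galla,LR}. Each advertiser has $r\ge2$ slots. It pays an exponential amount of mean one if it gets all of them, and nothing otherwise. The keywords have Poisson connectivity of mean $\kappa$.

\begin{corollary}
Let $z>0$ be the unique solution of $z=\kappa\mu^{r-1}$, where $\mu=(1-e^{-z})/z$. Then
\begin{equation}\label{packing}
\lim R_N=\mu^r+\frac r\kappa\int_0^z\frac{1-(1+s)e^{-s}}s\,ds
\quad\text{if and only if}\quad
(r-1)\Big(1-\frac z{e^z-1}\Big)\le1 .
\end{equation}
If the inequality fails, $\limsup R_N$ is strictly smaller than this expression.
\end{corollary}

\begin{proof}
Let $\xi$ be the value of the full bundle. Then $h_j=(\xi-\sum_{i\ne j}p_i)_+$, so $1-TH(s)=\mu^{r-1}e^{-s}$ with $\mu=\E e^{-p}$. This proves (G). If $\xi>\sum_ip_i$, every slot has $h_j>p_j$. If $\xi<\sum_ip_i$, the empty bundle is best, and $h_j\ge p_j$ only for slots of price zero. This proves (T).

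A solution must have $F(s)=\exp(-ze^{-s})$ with $z=\kappa\mu^{r-1}$, and then $\mu=(1-e^{-z})/z$. The function $z/\mu^{r-1}$ increases from $0$ to $\infty$, so the solution is unique. We have $\E U=\mu^r$, and (\ref{bethe}) gives the expression in (\ref{packing}). The kernel of $\cK$ is $(r-1)\mu^{r-2}e^{-s-s'}$, which has rank one. Hence
\[
\lambda=(r-1)\mu^{r-2}\int_0^\infty\kappa F(s)e^{-2s}\,ds=(r-1)\Big(1-\frac z{e^z-1}\Big),
\]
and Theorem \ref{main} applies.
\end{proof}

For $r=2$ the condition always holds, in agreement with the known result on matchings \cite{GNS}. For every $r\ge3$ there is a single finite threshold in $\kappa$. For $r=3$ it is given by $e^z=1+2z$, that is, $\kappa=z(1+2z)^2/4\simeq3.876$.

\section{Conclusions and perspectives}

In non-degenerate random auctions satisfying (\ref{standing}), three properties coincide: local stability of a cavity solution, exactness of the RS formula, and convergence of BP from some iid initial condition. The RS phase is thus determined by a fixed point equation and an eigenvalue problem for functions of one real variable. In particular, the method used in \cite{ABRZ} to draw the phase diagram is exact for budget-constrained auctions with pinning fields.

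Several questions remain open. We have not evaluated $\lambda$ at the connectivities studied in \cite{ABRZ}, nor shown that the unstable budgets form a single non-empty interval. For $\delta=0$ the unfrozen variables define a residual constraint satisfaction problem, which (\ref{unpinned}) leaves unsolved. Our notion of convergence allows a vanishing fraction of the messages to oscillate, so it does not determine the probability that all messages converge on a finite instance. Finally, it would be interesting to compute the optimum in the RSB phase and to learn whether BP with reinforcement attains it.

\end{document}
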